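# The Approximation Threshold of Influence Maximization under General Marketing Strategies, for Every Response Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm divides a budget among marketing actions, each of which exposes some users of a social network to a product. A user adopts with a probability given by a response curve of its total exposure, and adoption then cascades through the network. The best known guarantee for this problem is $1-1/e$, for concave curves. We determine the optimal approximation ratio for every family of continuous nondecreasing curves. It equals the worst-case loss in Jensen's inequality for the probability that at least one of several users adopts. One linear program attains this ratio up to any $\varepsilon$, and exceeding it is NP-hard. Among concave curves, $1-1/e$ is optimal only for the truncated linear ones. For the common benchmark $2y-y^2$, the optimal ratio is about $0.828$.

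For personal discounts, where each action reaches one user, we find the optimal ratio for every curve with a unimodal hazard rate. We also identify all curves for which $1-1/e$ is optimal. In both problems, an approximation scheme exists exactly when the hazard rate is nonincreasing, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 1 Introduction

A firm that advertises on a social network cannot appoint its first customers. It can only spend money to make their adoption more likely. Kempe et al. [2] modeled this with *general marketing strategies*, and showed that hill climbing approaches the ratio $1-1/e$ when adoption probabilities have diminishing returns. Later algorithms are faster or handle richer objectives, with at best the same ratio [4, 5].

The case of personal discounts [6] has a similar history. On a grid of discounts, the known ratios are $\frac12(1-1/e)$ [7] and $1-1/e$ [8]. Umrawal et al. [9] gave a discrete greedy algorithm with ratio $1-1/e$ for linear response. Bhimaraju et al. [1] adapted it to affine response, and asked about convex and arbitrary nonlinear curves.

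The reason for stopping at $1-1/e$ is Feige's hardness theorem [3], which applies to the linear curve. A firm, however, faces the particular curves of its own customers. We ask for the best ratio achievable for those curves, and prove the following.

- **General marketing strategies.** Let exposures be nonnegative linear functions of the spending. For every family $\mathcal F$ of curves, the optimal ratio is the constant $\gamma(\mathcal F)$ defined in (2) (Theorems 1 and 2).
- **The value of the constant.** We characterize the curves for which it is $0$ or $1$, and the concave curves for which it is $1-1/e$. For unimodal hazard rates it is given by a one-dimensional formula (Theorem 3).
- **Personal discounts.** For the problem of [1], we achieve the constant of the concave envelopes of the curves. This is optimal for all unimodal hazard rates. Among all curves, we characterize those with optimal ratio $1$ and those with optimal ratio $1-1/e$ (Theorems 4 and 5, Corollary 6).

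The closest result of this kind is due to Barman et al. [10]. They find the optimal ratio for choosing $k$ sets when each element is rewarded by a concave, sublinear function of the number of times it is covered. Here spending is continuous, the curve acts on each user before coverage is evaluated, and the curve need not be concave. That coverage becomes concave under the curve $1-e^{-y}$ is an observation of Dughmi et al. [11], on which Lemma 2 builds.

Sec. 2 sets up the model. Secs. 3 and 4 give the algorithm and the matching hardness, and Sec. 5 evaluates the threshold. Sec. 6 treats personal discounts, Sec. 7 lists examples, and Sec. 8 concludes.

## 2 Mathematical Model

We extend the notation of [1]. The network is $G=(V,E)$ with $n=|V|$, and $\sigma(S)$ is the expected final number of active users when $S$ is the seed set. Our algorithms work for the independent cascade and linear threshold models, and for any triggering model [2] that can be sampled efficiently.

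A *curve* is a continuous nondecreasing function $f:[0,\infty)\to[0,1]$. User $v$ has a curve $f_v$ from a family $\mathcal F$. Given exposure $y_v$, it becomes a seed with probability $f_v(y_v)$, independently of other users. The influence is
$$F(y)=\sum_{S\subseteq V}\sigma(S)\prod_{v\in S}f_v(y_v)\prod_{v\notin S}(1-f_v(y_v)).$$
There are $m$ actions, and a unit spent on action $j$ gives user $v$ exposure $A_{vj}\ge0$. The general marketing problem is
$$\mathrm{OPT}=\max\Big\{F(Ax):\ x\ge0,\ \sum_j x_j\le K\Big\}.\tag{GMS}$$
For concave curves this is an instance of the model of [2]. The case $A=I$ is the personal discount problem of [1], denoted (GFIM).

A problem has *threshold* $\tau$ if, for every $\varepsilon>0$, a randomized polynomial-time algorithm achieves ratio $\tau-\varepsilon$, while ratio $\tau+\varepsilon$ is NP-hard whenever $\tau+\varepsilon\le1$. As in [1], the algorithms may evaluate $f_v$ and $f_v^{-1}(p)=\min\{y\ge0:f_v(y)\ge p\}$, and we ignore finite precision.

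**The constant.** For curves $f_1,\dots,f_d$, put
$$\phi(y)=1-\prod_{i=1}^d(1-f_i(y_i)).\tag{1}$$
Let $\gamma(\mathcal F)$ be the largest $\gamma\in[0,1]$ such that
$$\phi(\mathbb EY)\ \ge\ \gamma\,\mathbb E\phi(Y)\tag{2}$$
for all $d$, all $f_1,\dots,f_d\in\mathcal F$ (repetitions allowed), and all finitely supported random vectors $Y\ge0$. The coordinates of $Y$ may be correlated. We write $\gamma(f)$ for $\gamma(\{f\})$.

**Envelopes.** The least concave majorant $\hat f$ of a curve is again a curve, and $\hat f(0)=f(0)$. It is affine on each component of the open set $\{\hat f>f\}$. Its slope there is positive because $f$ is nondecreasing, so each component is bounded. We write $\hat{\mathcal F}=\{\hat f:f\in\mathcal F\}$.

**Hazard rates.** The cumulative hazard of $f$ is $h=-\ln(1-f)$. We say that $f$ has *nonincreasing hazard* if $q=1-f$ satisfies
$$q\Big(\frac{y+y'}2\Big)^2\le q(y)\,q(y')\quad\text{for all }y,y'\ge0.\tag{3}$$
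For a nonconstant curve, this means that $h$ is finite and concave.

We say that $f$ has *unimodal hazard* if $f(0)=0$ and, for some $y_0\in[0,\infty]$, the function $h$ is convex up to $y_0$ and concave after it. When $y_0=\infty$, we allow $h$ to take the value $+\infty$.

## 3 Approximation algorithm with a curve-dependent guarantee

Earlier relaxations bound $\phi$ by $\min\{1,\sum_i f_i(y_i)\}$ [5, 14]. We use the concave envelope of $\phi$ itself, as is done in one dimension for sums of sigmoids [15]. Although $\phi$ may have $n$ variables, its envelope is approximated by a flow problem of polynomial size.

We first remove the diffusion by sampling. A *reverse reachable set* is an efficiently samplable random set $R\subseteq V$ with $\sigma(S)=n\Pr[R\cap S\ne\emptyset]$ for all $S$ [12, 13]. For $\varepsilon\in(0,1)$, draw $N=\lceil9n^2/\varepsilon^2\rceil$ such sets and define, for $p\in[0,1]^V$,
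$$\Phi(p)=\frac nN\sum_R\Big(1-\prod_{v\in R}(1-p_v)\Big).$$
This function is multilinear, with $0\le\partial_v\Phi\le n$ and $\partial_u\partial_v\Phi\le0$. Write $f(y)=(f_v(y_v))_{v\in V}$.

**Lemma 1.** *With probability at least $1-e^{-n}$, we have $|\Phi(f(y))-F(y)|\le\varepsilon F(y)$ for all $y$.*

*Proof.* A nonempty $S$ has $\sigma(S)\ge1$. By the Chernoff bound, $|\Phi(\mathbf 1_S)-\sigma(S)|\le\varepsilon\sigma(S)$ fails with probability at most $2e^{-3n}$. Take a union bound over $S$, and then average over the random seed set. ∎

Let $\lfloor\cdot\rfloor_\delta$ denote rounding down to a multiple of $\delta$.

> **Algorithm 1: Envelope program for (GMS)**
>
> **Input:** network, curves, $A$, $K$, $\varepsilon$. **Output:** spending vector $x$.
>
> 1. Sample the $N$ reverse reachable sets.
> 2. Set $\bar p_v=f_v(K\max_jA_{vj})$ and $p_{\max}=\max_v\bar p_v$. If $p_{\max}=0$, return $0$. Set $\delta=\varepsilon p_{\max}/n^2$. The *levels* of $v$ are the multiples of $\delta$ in $[0,\bar p_v]$.
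> 3. For each sample $R=\{v_1,\dots,v_d\}$, build a layered graph starting from the node $(0,0)$. From each node $(i-1,s)$, for each level $\ell$ of $v_i$, add an arc of *price* $f_{v_i}^{-1}(\ell)$ to the node $(i,\lfloor s+(1-s)\ell\rfloor_\delta)$.
> 4. Solve the following linear program and return its $x$. The variables are a feasible $x$ and, for each $R$, a unit flow from $(0,0)$ to the last layer. For each $R$ and $i$, the flow-weighted price of the arcs entering layer $i$ must be at most $(Ax)_{v_i}$. Maximize $\frac nN\sum_R\sum_s s\cdot(\text{flow into }(|R|,s))$.

**Theorem 1.** *For every family $\mathcal F$, with probability at least $1-e^{-n}$, the output of Alg. 1 satisfies*
$$F(Ax)\ge(1-4\varepsilon)\,\gamma(\mathcal F)\,\mathrm{OPT}.$$
*The running time is polynomial in the input size and $1/\varepsilon$.*

*Proof.* Each user has at most $n^2/\varepsilon+1$ levels. Every node $(i,s)$ has $s\le np_{\max}$, so each layer has at most $n^3/\varepsilon+1$ nodes. This gives the running time. Spending the whole budget on one action shows that $\mathrm{OPT}\ge p_{\max}$, so $n^2\delta\le\varepsilon\,\mathrm{OPT}$.

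Let $\mathrm{LP}$ be the value of the program. The map $(s,\ell)\mapsto s+(1-s)\ell$ is nondecreasing and $1$-Lipschitz in each argument on $[0,1]^2$. Without rounding, iterating it computes (1).

Given a feasible $x'$, route each flow along the path with levels $\lfloor f_v((Ax')_v)\rfloor_\delta$. This respects the price constraints and loses at most $2\delta$ per layer. Hence
$$\mathrm{LP}\ge\Phi(f(Ax'))-2n^2\delta.\tag{4}$$

Conversely, decompose the optimal flow for $R$ into a distribution over paths, and let $Y$ be the price vector of a random path. Let $\phi_R$ be (1) for the users of $R$. The path ends at a state $s\le\phi_R(Y)$, and $\mathbb EY_v\le(Ax)_v$ for $v\in R$. Monotonicity and (2) give $\phi_R(Ax)\ge\gamma(\mathcal F)\,\mathbb Es$.

The inequality $s\le\phi_R(Y)$ remains true if the curves are increased. Summing over $R$ therefore gives, for any curves $g_v\ge f_v$,
$$\Phi(g(Ax))\ge\gamma(\{g_v:v\in V\})\cdot\mathrm{LP}.\tag{5}$$
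Take $g=f$ in (5) and an optimal $x'$ in (4). Lemma 1 yields $F(Ax)\ge\frac{1-3\varepsilon}{1+\varepsilon}\gamma(\mathcal F)\,\mathrm{OPT}$, which implies the claim. ∎

## 4 Matching hardness of approximation

We show that every violation of Jensen's inequality for $\phi$ gives a computational gap of the same size. We use the following form of the PCP and parallel repetition theorems.

**Label Cover** [16, 17]. *For every $\eta>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a biregular bipartite graph with sides $U,W$ and a map $\pi_{uw}:\Sigma\to\Sigma'$ on each edge. A labeling $\lambda$ satisfies $uw$ if $\pi_{uw}(\lambda(u))=\lambda(w)$. One must distinguish instances where some labeling satisfies all edges from those where none satisfies more than an $\eta$ fraction.*

As in [3, 10], the reduction rewards consistent labels. We attach an independent copy of $Y$ to each label. Spending on consistent labels delivers one copy, while spending on inconsistent labels averages many copies and delivers about $\mathbb EY$.

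Two further strategies must be excluded. First, a solution may spend a large amount on one action, which is consistent with itself. We prevent this by testing at many scales. Second, it may favor some tests over others, which is profitable for nonconcave curves. We prevent this by hiding each vertex in a tuple of random vertices, a device used for other purposes in [18, 19].

**Theorem 2.** *For every family $\mathcal F$ and every $\varepsilon>0$ with $\gamma(\mathcal F)+\varepsilon\le1$, it is NP-hard to approximate (GMS) within $\gamma(\mathcal F)+\varepsilon$. This holds in both the independent cascade and linear threshold models. Hence the threshold of (GMS) is $\gamma(\mathcal F)$.*

*Proof.* Write $\gamma=\gamma(\mathcal F)$. Choose $f_1,\dots,f_d$ and $Y$, with mean $\bar y$, such that $\phi(\bar y)<(\gamma+\varepsilon/2)\mathbb E\phi(Y)$. By continuity, we may take $Y$ uniform on a finite list of rational vectors in $[0,B]^d$. Choose $\theta$, the reciprocal of an integer, so small that
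$$\phi(\bar y+3B\theta\mathbf 1)+(2d+4)\theta<(\gamma+\varepsilon/2)\,\mathbb E\phi(Y).\tag{6}$$
Set
$$J=\theta^{-2},\qquad k_s=\theta^{-4s}\ \ (s\in[J]),\qquad t=k_J,\qquad \eta=t^{-2},$$
and take a Label Cover instance for this $\eta$.

**Construction.** The actions are the pairs $(\mathbf u,\boldsymbol\ell)\in U^t\times\Sigma^t$. The budget is $K=|U|^t$.

A *probe* of $w\in W$ is a random pair $\omega=(\mathbf u,i)$. The index $i$ is uniform in $[t]$, the coordinate $u_i$ is a uniform neighbor of $w$, and the other coordinates are independent and uniform in $U$. If $w$ is uniform, then $\mathbf u$ is uniform in $U^t$ by biregularity. For a spending vector $x$ and $r\in\Sigma'$, put
$$x_\omega(r)=\sum_{\boldsymbol\ell:\ \pi_{u_iw}(\ell_i)=r}x(\mathbf u,\boldsymbol\ell).$$

A *test* consists of a uniform scale $s\in[J]$, a uniform $w\in W$, independent probes $\omega_1,\dots,\omega_t$ of $w$, and independent copies $(Y^r)_{r\in\Sigma'}$ of $Y$. It uses only the first $k=k_s$ probes, and its exposure vector is
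$$Z=\frac1k\sum_{j=1}^k\sum_{r\in\Sigma'}x_{\omega_j}(r)\,Y^r.$$
Each coordinate of $Z$ is linear in $x$, with nonnegative rational coefficients.

The test has polynomially many outcomes, all equally likely. For each outcome, create $d$ users with curves $f_1,\dots,f_d$ and exposures $Z_1,\dots,Z_d$. Join them in a directed cycle with edge weights $1$, using no edge if $d=1$. In either diffusion model, one seed activates its whole cycle. Therefore $F(Ax)=n\,\mathbb E\phi(Z)$.

**Completeness.** Suppose $\lambda$ satisfies all edges. For each $\mathbf u$, spend one unit on $(\mathbf u,(\lambda(u_1),\dots,\lambda(u_t)))$. Then $Z=Y^{\lambda(w)}$, so $\mathrm{OPT}\ge n\,\mathbb E\phi(Y)$.

**Soundness.** Suppose no labeling satisfies more than an $\eta$ fraction of the edges, and let $x$ be feasible. The amount $X(\mathbf u)=\sum_{\boldsymbol\ell}x(\mathbf u,\boldsymbol\ell)$ has mean at most $1$ over uniform $\mathbf u$.

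At scale $s$, put $M=\theta^3k$. Call $\mathbf u$ *light* if $X(\mathbf u)\le M$, *heavy* if $X(\mathbf u)>k/\theta$, and *medium* otherwise. Let $\mathbf u^j$ be the tuple of the probe $\omega_j$.

*Step 1: heavy tuples are rarely seen.* By Markov's inequality, each probe is heavy with probability at most $\theta/k$. So one of the $k$ probes is heavy with probability at most $\theta$.

*Step 2: medium tuples contribute little.* The intervals $(\theta^3k_s,k_s/\theta]$ are disjoint, so each tuple is medium for at most one scale. Averaging over $s$,
$$\mathbb E\Big[\frac1k\sum_{j\le k}X(\mathbf u^j)\mathbf 1\{\mathbf u^j\text{ is medium}\}\Big]\le\frac1J=\theta^2.$$
The quantity in brackets thus exceeds $\theta$ with probability at most $\theta$.

For the next two steps, fix $s$. Let $x^\circ$ and $X^\circ$ equal $x$ and $X$ on light tuples and $0$ elsewhere. Note that $\mathbb E[(X^\circ)^2]\le M$. Put
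$$P_r=\frac1k\sum_{j\le k}x^\circ_{\omega_j}(r),\qquad \Lambda=\sum_rP_r=\frac1k\sum_{j\le k}X^\circ(\mathbf u^j).$$
Light tuples contribute $\sum_rP_rY^r$ to $Z$.

*Step 3: no test is favored.* Let $g_i(u)=\mathbb E[X^\circ(\mathbf u)\mid u_i=u]$ for uniform $\mathbf u$. The centered variables $g_i(u_i)-\mathbb EX^\circ$ are projections of $X^\circ$ onto mutually orthogonal subspaces. Hence $\sum_i\operatorname{Var}g_i\le\operatorname{Var}X^\circ\le M$.

The conditional mean $\mathbb E[\Lambda\mid w]$ is the average of $g_i(u)$ over $i\in[t]$ and the neighbors $u$ of $w$. By Jensen's inequality, its variance is at most $\frac1t\sum_i\operatorname{Var}g_i\le M/t$. The probes are independent given $w$, so
$$\operatorname{Var}\Lambda\le M/k+M/t\le2\theta^3.$$
Since $\mathbb E\Lambda\le1$, Chebyshev's inequality gives $\Pr[\Lambda>1+\theta]\le2\theta$.

*Step 4: light spending is spread over many labels.* Let $C=\mathbb E\sum_rx^\circ_{\omega_1}(r)x^\circ_{\omega_2}(r)$. Define a random labeling, independently across vertices:

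- A vertex $u\in U$ draws a uniform $(\mathbf u,i)$ subject to $u_i=u$. It picks $\boldsymbol\ell$ with probability $x^\circ(\mathbf u,\boldsymbol\ell)/M$ and takes the label $\ell_i$.
- A vertex $w\in W$ draws a probe $\omega$ and takes the label $r$ with probability $x^\circ_\omega(r)/M$.

These probabilities sum to at most $1$, and any remainder goes to an arbitrary label. For a uniform edge $uw$, given $w$, the pairs drawn by $u$ and $w$ are independent probes of $w$. The edge is therefore satisfied with probability at least $C/M^2$. It follows that $C\le M^2\eta\le\theta^3$, and so
$$\mathbb E\sum_rP_r^2\le M/k+C\le2\theta^3.$$
The $Y^r$ are independent of each other and of $P$. For each $a\in[d]$, this gives
$$\mathbb E\Big(\sum_rP_r(Y^r_a-\bar y_a)\Big)^2\le2B^2\theta^3.$$
The inner sum thus exceeds $B\theta$ with probability at most $2\theta$.

Combining the four steps, outside an event of probability $(2d+4)\theta$, every coordinate satisfies
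$$Z_a\le\Lambda\bar y_a+2B\theta\le\bar y_a+3B\theta.$$
As $\phi$ is monotone and at most $1$, (6) gives $F(Ax)<(\gamma+\varepsilon/2)\,n\,\mathbb E\phi(Y)$. Together with completeness, this proves the theorem. ∎

## 5 The value of the threshold

Lower bounds on $\gamma$ follow by comparing each curve with one of nonincreasing hazard.

**Lemma 2.** *Let $\beta\in[0,1]$. Suppose each $f\in\mathcal F$ admits a concave $H\ge0$ with $\beta f\le1-e^{-H}\le f$. Then $\gamma(\mathcal F)\ge\beta$.*

*Proof.* The function $\psi(y)=1-\exp(-\sum_iH_i(y_i))$ is concave and at most $\phi$. For $p\in[0,1]^d$, the map $t\mapsto1-\prod_i(1-tp_i)$ is concave on $[0,1]$ and vanishes at $0$. Hence $\psi\ge1-\prod_i(1-\beta f_i)\ge\beta\phi$. Therefore
$$\phi(\mathbb EY)\ge\psi(\mathbb EY)\ge\mathbb E\psi(Y)\ge\beta\,\mathbb E\phi(Y).\qquad∎$$

For a nonconstant curve and $\tau\in[0,\infty]$, define
$$\rho=\sup_{y>0}\frac{f(y)}y,\qquad \alpha(f,\tau)=\min\Big\{1,\ \inf_{y:\,f(y)>0}\frac{1-e^{-\tau y}}{f(y)}\Big\}.$$

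**Theorem 3.** *Let $f$ be a nonconstant curve.*

*(a) $\gamma(f)=1$ if and only if $f$ has nonincreasing hazard.*

*(b) With $\kappa=\inf_{y>0}f(y)/\hat f(y)$, we have $1-e^{-\kappa}\le\gamma(f)\le\kappa$. In particular, $\gamma(f)=0$ if and only if $\kappa=0$.*

*(c) If $f$ is concave, then $\gamma(f)\ge1-1/e$, with equality if and only if $f(y)=\min\{1,ay\}$ for some $a>0$.*

*(d) If $f$ has unimodal hazard, then $\gamma(f)=\alpha(f,f'(0))$ and $\gamma(\hat f)=\alpha(f,\rho)$.*

*Proof.* We use $h\ge f+f^2/2$, and $1-e^{-cp}\ge(1-e^{-c})p$ for $c\ge0$ and $p\in[0,1]$.

(a) If $h$ is concave, apply Lemma 2 with $H=h$. Conversely, (2) with $\gamma=1$ and $Y$ uniform on $\{(y,y'),(y',y)\}$ is exactly (3).

(b) The lower bound is Lemma 2 with $H=\kappa\hat f\le f$. For the upper bound, let $f(y)<\hat f(y)$. Take $d=1$, and let $Y$ have mean $y$ and be supported on the endpoints of the component of $\{\hat f>f\}$ containing $y$. Then $\mathbb Ef(Y)=\hat f(y)$.

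(d) If $y_0=0$, then $f$ is concave, $h(y)\le f'(0)y$ for $y>0$, and all four quantities equal $1$. So assume $y_0>0$, which makes $f'(0)=h'(0)$ and $\rho$ finite. Let $(g,\tau)$ be either $(f,f'(0))$ or $(\hat f,\rho)$. In both cases $g'(0)=\tau$.

For the upper bound, give all $d$ users the curve $g$. Let $Y$ equal $y$ in one uniformly chosen coordinate and $0$ elsewhere. Then $\mathbb E\phi(Y)=g(y)\ge f(y)$, while
$$\phi(\mathbb EY)=1-(1-g(y/d))^d\longrightarrow1-e^{-\tau y}\quad\text{as }d\to\infty.$$
Thus $\gamma(g)\le\alpha(f,\tau)$.

For the lower bound, put $z=0$ if $\tau=f'(0)$. Otherwise the supremum defining $\rho$ is attained, and we let $z>0$ attain it. Either way, $g(y)=\tau y$ on $[0,z]$.

Let $z'=\max\{z,y_0\}$. We have $h(y)\ge\tau y$ on $[z,z']$. Indeed, $h(y)/y$ is nondecreasing on $(0,y_0]$, and either $h'(0)=\tau$ or $h(z)\ge f(z)=\tau z$. Define
$$H(y)=\tau y\ \ \text{for }y\le z',\qquad H(y)=\min\{\tau y,h(y)\}\ \ \text{for }y\ge z'.$$
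The second piece is concave and lies below the extension of the first, so $H$ is concave.

We have $1-e^{-H}\le\tau y=g$ on $[0,z]$, and $1-e^{-H}\le f\le g$ after $z$. Also,
$$1-e^{-H(y)}\ge\min\{1-e^{-\tau y},f(y)\}\ge\alpha(f,\tau)f(y).$$
Being concave, $1-e^{-H}$ then dominates $\alpha(f,\tau)\hat f\ge\alpha(f,\tau)g$. Lemma 2 applies.

(c) The inequality is (b) with $\kappa=1$, and (d) gives equality for $\min\{1,ay\}$. Let $f$ be any other concave curve. If $f(0)>0$, then $H=f+f(0)^2/2$ gives $\gamma(f)\ge1-e^{-1-f(0)^2/2}$.

Otherwise $f$ is not affine on $\{f<1\}$. So there are $0<y_1<y_2$ and a supporting line $L$ of $f$ at $y_1$ with $f(y_2)<\min\{1,L(y_2)\}$. Put
$$\Delta=\min\{f(y_1)^2/2,\ L(y_2)-f(y_2)\}>0.$$
Let $H=f$ up to $y_1$, and $H=\min\{L,f+\Delta\}$ after $y_1$. Then $H$ is concave and $f\le H\le h$. After $y_2$, we have $H=f+\Delta\ge(1+\Delta)f$. Lemma 2 gives
$$\gamma(f)\ge\min\Big\{\frac{1-e^{-f(y_2)}}{f(y_2)},\ 1-e^{-1-\Delta}\Big\}>1-\frac1e.\qquad∎$$

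Lemma 2 treats each curve separately. Hence $\gamma(\mathcal F)\ge1-1/e$ for every family of concave curves. Likewise, $\gamma(\mathcal F)=\inf_{f\in\mathcal F}\gamma(f)$ for every family with unimodal hazards.

*Remark.* This covers all affine curves $\min\{1,a_vy+b_v\}$. The greedy guarantee in [1] is stated for these curves, but it can fail when some $b_v>0$. Let $u$ and $v$ share $k+1$ followers and let $v'$ have $k$ others, with all edge probabilities $1$. Take $K=1$, give $u$ the curve $\min\{1,0.9+0.1y\}$, and give everyone else $\min\{1,y\}$. Greedy pays $v$ and obtains less than $k+3$, while paying $v'$ obtains at least $1.9k$.

## 6 Personal discounts

When $A=I$, the firm can move money between individual users, which lets it replace each curve by its concave envelope. We do this by pipage rounding [21]. Partial enumeration, as in [20], controls the last user to be rounded. The enumeration caps the discounts and so changes the envelopes. We first show that this does no harm.

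**Lemma 3.** *For each $v$, let $g_v$ be either $y\mapsto f_v(\min\{y,c_v\})$ or the constant $f_v(c_v)$. Then $\gamma(\{\hat g_v:v\in V\})\ge\gamma(\hat{\mathcal F})$.*

*Proof.* It suffices to write $\hat g_v=\hat f_v\circ T_v$ with $T_v\ge0$ concave. Then, with $\phi$ built from the $\hat f_v$,
$$\phi(T(\mathbb EY))\ge\phi(\mathbb E\,T(Y))\ge\gamma(\hat{\mathcal F})\,\mathbb E\phi(T(Y)).$$

Drop the index $v$. In the constant case, $f(c)$ lies between $\hat f(0)$ and $\hat f(c)$, so a constant $T$ works.

In the other case, let $a$ be the largest point of $[0,c]$ with $f(a)=\hat f(a)$. We have $\hat g=\hat f$ on $[0,a]$, because $\hat g\le\hat f$, the two agree wherever $f=\hat f$ in $[0,a]$, and $\hat f$ is affine between such points. If $a=c$, take $T(y)=\min\{y,c\}$.

If $a<c$, then $\hat f$ is affine on $[a,c]$ with some slope $s>0$. Take $T(y)=y$ for $y\le a$, and $T(y)=a+(\hat g(y)-f(a))/s$ for $y\ge a$. The second piece takes values in $[a,c]$, so $\hat f\circ T=\hat g$. It is concave and at most $y$, so $T$ is concave. ∎

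> **Algorithm 2: Envelope program with rounding for (GFIM)**
>
> Fix the samples, $\delta$ and the levels as in Alg. 1. Enumerate every set $P$ of $\min\{n,\lceil1/\varepsilon\rceil\}$ users, and every vector $p^P$ that assigns levels to $P$ and $0$ to all others. For each choice, do the following.
>
> 1. For $v\in P$, set $y_v=f_v^{-1}(p^P_v)$ and $g_v\equiv f_v(y_v)$. Skip this choice if $K'=K-\sum_{v\in P}y_v<0$.
> 2. For $v\notin P$, let $\bar\ell_v$ be the largest level with $\bar\ell_v\,\partial_v\Phi(p^P)\le\varepsilon\Phi(p^P)$. Set $c_v=f_v^{-1}(\bar\ell_v)$ and $g_v(y)=f_v(\min\{y,c_v\})$.
> 3. Solve the program of Alg. 1 for the curves $g_v$ and budget $K'$, with the same samples and $\delta$. Round its solution, as in the proof below, to obtain $y_v$ for $v\notin P$.
>
> Return the candidate $y$ with the largest $\Phi(f(y))$.

**Theorem 4.** *For every family $\mathcal F$, with probability at least $1-e^{-n}$, Alg. 2 returns a feasible solution of (GFIM) with*
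$$F(y)\ge(\gamma(\hat{\mathcal F})-8\varepsilon)\,\mathrm{OPT}.$$
*It runs in polynomial time for each fixed $\varepsilon$.*

*Proof.* There are $(n/\varepsilon)^{O(1/\varepsilon)}$ choices to enumerate. Let $y^*$ be optimal, and put $\ell^*_v=\lfloor f_v(y^*_v)\rfloor_\delta$. By Lemma 1,
$$(1-2\varepsilon)\mathrm{OPT}\le\Phi(\ell^*)\le2\,\mathrm{OPT}.$$

Starting from $0$, repeatedly raise to $\ell^*_v$ the unused coordinate that increases $\Phi$ the most. Consider the choice $p^P$ reached after $\min\{n,\lceil1/\varepsilon\rceil\}$ steps. For $v\notin P$, the gain $\ell^*_v\partial_v\Phi(p^P)$ is at most each of the gains made, and these sum to $\Phi(p^P)$. Hence $\ell^*_v\le\bar\ell_v$.

The discounts $f_v^{-1}(\ell^*_v)$ for $v\notin P$ thus respect the caps and the budget $K'$. By (4), (5) and Lemma 3, the solution $x$ of the program satisfies
$$\Phi(\hat g(x))\ge\gamma(\hat{\mathcal F})\big(\Phi(\ell^*)-2n^2\delta\big)\ge(\gamma(\hat{\mathcal F})-4\varepsilon)\mathrm{OPT}.$$

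We now describe the rounding. For $v\in P$, put $\tilde g_v=g_v$. For $v\notin P$, we may assume $x_v\le c_v$. Let $\tilde g_v$ be the least nondecreasing concave function above the points $(z,f_v(z))$, where $z=f_v^{-1}(\ell)$ and $\ell\le\bar\ell_v$ is a level. It is piecewise linear and equals $f_v$ at its breakpoints, among which we count $0$ and $c_v$. It dominates $g_v-\delta$, and therefore $\hat g_v-\delta$. Replacing $\hat g$ by $\tilde g$ thus loses at most $n^2\delta\le\varepsilon\,\mathrm{OPT}$.

Suppose two coordinates $u,v\notin P$ lie strictly between breakpoints. Since $\partial_u\partial_v\Phi\le0$, the function $t\mapsto\Phi(\tilde g(x+te_u-te_v))$ is convex until one of them reaches a breakpoint. Move to the better end of this interval. This preserves the total spending and does not decrease the value. Repeat until at most one such coordinate $v$ remains, and lower it to the preceding breakpoint.

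Either $c_v=0$ or $f_v(c_v)=\bar\ell_v$, so this last step changes $\tilde g_v$ by at most $\bar\ell_v$. The current probability vector dominates $p^P$, so the loss is at most
$$\bar\ell_v\,\partial_v\Phi(p^P)\le\varepsilon\Phi(\ell^*)\le2\varepsilon\,\mathrm{OPT}.$$
The resulting $y$ is feasible and has $\Phi(f(y))\ge(\gamma(\hat{\mathcal F})-7\varepsilon)\mathrm{OPT}$. Lemma 1 completes the proof. ∎

Theorem 2 uses actions that reach many users, so (GFIM) needs its own hardness proofs. We use two known gap problems.

**Coverage** ([3], in the form given in [22]). *For all $c,\xi>0$, given a set system and an integer $t$, it is NP-hard to distinguish two cases. In the first, some $t$ sets cover all elements. In the second, for every $j\le ct$, any $j$ sets cover at most a $1-(1-1/t)^j+\xi$ fraction.*

**Cubic Max-Cut** [23]. *There is $\lambda>0$ for which the following is NP-hard. Given a cubic graph $(U,E_0)$ and a number $C$, distinguish a maximum cut of at least $C$ from one of at most $C-\lambda|E_0|$.*

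**Theorem 5.** *Consider (GFIM) in the independent cascade model, with one nonconstant curve $f$ for all users.*

*(a) If $f(0)=0$, then any fixed ratio in $(\alpha(f,\rho),1]$ is NP-hard.*

*(b) If $f$ does not have nonincreasing hazard, then some fixed ratio below $1$ is NP-hard.*

*Proof of (a).* We may assume $\alpha(f,\rho)<1$, so $\rho<\infty$. Pick a rational $z$ for which $(1-e^{-\rho z})/f(z)$ is close to $\alpha(f,\rho)$. Take a Coverage instance with $c=\ln(1/\xi)$. The bound in the second case then holds for all $j$, since it is at least $1$ for $j>ct$. We may assume $t$ is large, as bounded $t$ can be handled by exhaustive search.

Create a user for each set and $L$ followers for each element. Each set activates the followers of its elements with probability $1$. Let $K=zt$.

In the first case, give the discount $z$ to each set of a cover. Every follower becomes active with probability at least $f(z)$.

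In the second case, any feasible solution has at most $\rho zt$ seeds in expectation. By Jensen's inequality, the seeded sets activate an expected fraction of at most $1-(1-1/t)^{\rho zt}+\xi$ of the followers. This is arbitrarily close to $1-e^{-\rho z}$. The remaining active users are sets or seeded followers. Their expected number is at most the number of sets plus $\rho K$, which is negligible for polynomially large $L$. ∎

*Proof of (b).* We build a pair of users with exactly two optimal states, and use it as a vertex of a cut. Let $q=1-f$, and for $w\in\mathbb R^2_{\ge0}$ define
$$\Psi_w(y,y')=w_1\big(q(y)+q(y')\big)+w_2\,q(y)q(y')+y+y'.$$
Let $M(w)$ be its minimum and $M_0(w)$ its minimum on the diagonal $y=y'$. Both are attained, and both are concave and Lipschitz in $w$.

*Step 1: $M(w)<M_0(w)$ for some $w$.* Suppose first that $f$ is not concave. Let $(z,z')$ be a component of $\{\hat f>f\}$, on which $\hat f$ has slope $s>0$. Both $z$ and $z'$ minimize $q(y)/s+y$. Put $\mu=(q(z)+q(z'))/2$ and $w=((1-\mu)/s,\,1/s)$. Then
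$$\Psi_w(y,y')=\Big(\frac{q(y)}s+y\Big)+\Big(\frac{q(y')}s+y'\Big)+\frac{(q(y)-\mu)(q(y')-\mu)-\mu^2}s.$$
The product is negative at $(z,z')$ and nonnegative on the diagonal, which proves the claim in this case.

Now suppose $f$ is concave, so that $q^2$ is convex. Choose $z,z'$ violating (3), with midpoint $\bar z>0$. The violation shows that $q$ is not constant after $\bar z$. So $q^2$ has a subgradient $-s<0$ at $\bar z$. For $w=(0,2/s)$, the diagonal minimum is attained at $\bar z$, and $\Psi_w(z,z')<\Psi_w(\bar z,\bar z)$.

*Step 2: exactly two states.* By continuity, $M<M_0$ on an open subset of $\mathbb R^2_{>0}$. Fix a point $w$ of this subset where the concave function $M$ is differentiable. Each minimizer $(y,y')$ gives the supergradient $(q(y)+q(y'),\,q(y)q(y'))$ of $M$ at $w$. All minimizers therefore share this sum and product.

It follows that they share the total $y+y'=k_0$, and that $(q(y),q(y'))$ is one of two states, $(q_1,q_2)$ or $(q_2,q_1)$. Both occur, by symmetry. Moreover $q_1\ne q_2$, since otherwise replacing both discounts by the smaller one would give a diagonal minimizer.

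Put $D=(q_1-q_2)^2$ and $\xi=\lambda D/10$. By compactness, there is $\Delta>0$ such that $\Psi_w(y,y')\le M(w)+\Delta$ forces $(q(y),q(y'))$ to be within $\xi$ of a state in each coordinate. Call such a pair of discounts *good*. Let $\eta=\Delta/6$.

*Step 3: encoding a cut.* For each vertex $u$ of the cubic graph, create users $u,u'$. Give weight $w_1$ to the sets $\{u\}$ and $\{u'\}$, and weight $w_2$ to $\{u,u'\}$. For each edge $uv$, give weight $\eta$ to $\{u,v\}$ and $\{u',v'\}$. Let $Q(y)$ be the expected total weight of the sets containing no seed. Then
$$Q(y)+\|y\|_1=\sum_{u\in U}\Psi_w(y_u,y_{u'})+\eta\sum_{uv\in E_0}\big(q(y_u)q(y_v)+q(y_{u'})q(y_{v'})\big).$$
Choose a rational budget $K$ between $k_0|U|$ and $k_0|U|+\xi\eta|E_0|$, and put
$$Q_0=|U|(M(w)-k_0)+\eta|E_0|(q_1^2+q_2^2).$$
Assigning the two states according to a cut of size at least $C$ gives a feasible $y$ with $Q(y)\le Q_0-\eta DC$.

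Conversely, let $y$ be feasible. Assign each good pair a nearby state, and each other pair any state. This defines a cut, of size $C'$ say. An edge between good pairs contributes within $4\xi\eta$ of its value under the assigned states. The three edges at any other pair fall short by at most $6\eta=\Delta$ in total, and the excess of $\Psi_w$ at that pair pays for this. Hence
$$Q(y)\ge Q_0-\eta DC'-5\xi\eta|E_0|.$$
The minimum of $Q$ therefore differs by at least $\eta D\lambda|E_0|/2$ between the two cases of Cubic Max-Cut.

*Step 4: the network.* For each set of weight $\omega$, add $\lfloor L\omega\rfloor$ followers, each activated with probability $1$ by every member of the set. There are $n'=\Theta(L|U|)$ followers. Discounts given to them increase $F$ by at most $n'(\hat f(K/n')-f(0))$, which is $o(L)|U|$ as $L\to\infty$. Thus, uniformly over feasible solutions,
$$n-F(y)=L\,q(0)\,Q(y)\pm o(L)|U|.$$
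Here $q(0)>0$ because $f$ is nonconstant. For a large constant $L$, the two cases differ in $\mathrm{OPT}$ by $\Omega(n)$. Since $\mathrm{OPT}\le n$, this is a constant-factor gap. ∎

**Corollary 6.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and consider (GFIM) as in Theorem 5.*

*(a) A randomized approximation scheme exists if and only if $f$ has nonincreasing hazard. In that case a fully polynomial one exists.*

*(b) If $f$ has unimodal hazard, the threshold is $\alpha(f,\rho)$.*

*(c) If $\hat f(y)=\min\{1,ay\}$ for some $a>0$, the threshold is $1-1/e$. For every other curve, a fixed ratio above $1-1/e$ is achievable.*

*Proof.* Part (a) follows from Theorems 1, 3(a) and 5(b). Part (b) follows from Theorems 3(d), 4 and 5(a). The algorithms for (c) come from Theorem 4 and Theorem 3(c) applied to $\hat f$. If $\hat f(y)=\min\{1,ay\}$, then $f(0)=0$, $\rho=a$ and $f(1/a)=1$. Hence $\alpha(f,\rho)\le1-1/e$, and Theorem 5(a) gives the hardness. ∎

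## 7 Examples

**Curves.** A curve can be read as the distribution function of the least incentive that a user accepts. Unimodal hazards then include all log-concave densities on $[0,\infty)$, and the Weibull, gamma, lognormal and log-logistic laws. Rescaling a user's exposure does not change $\gamma$.

**Results.** Table 1 evaluates Theorem 3(d) and Corollary 6(b). Decimals are rounded, and curves marked † equal $1$ for $y\ge1$.

*Table 1: Approximation thresholds.*

| Curve $f(y)$ | (GMS) | (GFIM) |
|---|---|---|
| $y^2$ † | $0$ | $1-1/e$ |
| $y$ † | $1-1/e$ | $1-1/e$ |
| $y^2/(1+y^2)$ | $0$ | $0.760$ |
| $2y-y^2$ † (used in [4, 6]) | $0.828$ | $0.828$ |
| $\tanh y$ | $2\sqrt2-2$ | $2\sqrt2-2$ |
| $1-(1-y)^3$ † | $0.888$ | $0.888$ |
| $1-e^{-y}$ or $y/(1+y)$ | $1$ | $1$ |

**Discussion.** The two problems have the same threshold for concave curves with unimodal hazard. They differ sharply when the response starts slowly. For the convex curve $y^2$, personal discounts admit ratio $1-1/e-\varepsilon$, while every constant ratio is NP-hard once actions are shared among users.

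## 8 Conclusion

We determined the approximation threshold of influence maximization under general marketing strategies with linear exposures, for every family of response curves. A single linear program attains it. For personal discounts, the results answer the question of [1] about convex and arbitrary nonlinear response, and the ratio is optimal for all unimodal hazard rates.

One case remains open. For personal discounts with a hazard rate that is not unimodal, Corollary 6 decides whether the optimal ratio is $1-1/e$, $1$, or strictly in between, but it does not give the intermediate value. Semidefinite programming may be needed there, as it improves on linear programming for maximum coverage when the budget is half the number of sets [24].
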